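# Learning the $k$-Vertex Covers of a Graph by Deleting Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-paragraph proof is given of the theorem of Evans, Fellows, Clark and Wallis that the $k$-element vertex covers of a graph can be learned by equivalence queries in a number of rounds *depending only on $k$*. The original proof searches a tree of guesses about minimal vertex covers, with a bound of $2^{k\cdot 2^k}$ rounds. It is shown here, by looking at the degrees of $k$ vertices, that a Learner who just deletes the edges missed by each counterexample finishes in $k^2+k+2$ rounds. A separate argument shows that this Learner is optimal.

## 1 Introduction and Preliminaries

In *exact learning* [Ang88], one tries to identify a hidden object by proposing hypotheses and receiving counterexamples. Evans, Fellows, Clark and Wallis studied this problem for families of vertex sets in a hidden graph. Their main result, numbered 2.6 in their paper, is the following.

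*Theorem 1.1* [EFCW94]. The $k$-element vertex covers of a graph of any order can be learned with at most $2^{k\cdot 2^k}$ equivalence queries.

Their proof is the only one we have found in the literature. It begins with a structural lemma: a graph with a vertex cover of size $k$ has at most $2^k$ minimal vertex covers. The Learner then guesses which subset of each counterexample is a minimal cover, explores the tree of all such guesses, and abandons branches that are refuted or grow too long. Finally, one shows that some branch succeeds.

*The lemma, the guesses and the tree can all be dropped.* We use the elimination algorithm of Valiant [Val84] (see also [Ang88]), applied to edges. This algorithm already appears in Theorem 2.1 of [EFCW94], but the bound obtained for it there is $O(n^2)$ rounds on graphs of order $n$, even for covers of size $k$. Our contribution is to observe that, unchanged, it proves Theorem 1.1. The reason is the fact behind Buss's kernelization rule [BG93]: a vertex omitted by a cover of size $k$ has at most $k$ neighbors.

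Closely related counts occur in the study of online server problems, where requests are added rather than edges deleted. For $k$ servers and requests of two points, Feuerstein [Feu98] bounds the number of faults in a phase of his algorithm by $k^2+k$. (We rely on the account of his result in [CV12].) Chiplunkar and Vishwanathan [CV12] sharpen this by means of the skew Bollobás inequality.

*Theorem 1.2* [Lov77], [Fra82], [Kal84]. Let $A_1,\ldots,A_m$ be sets of size $a$ and $B_1,\ldots,B_m$ sets of size $b$. If $A_i\cap B_i=\emptyset$ for all $i$, and $A_i\cap B_j\neq\emptyset$ for all $i<j$, then $m\le\binom{a+b}{a}$.

Thus we claim no new inequality about sets. Neither Theorem 1.2 nor any other cited result is assumed below. Section 2 contains the whole proof of Theorem 1.1. Section 3 is a supplement that determines the best possible bound.

The model is that of [EFCW94]. A Teacher holds a simple graph $G$ on $V=\{1,\ldots,n\}$, and a Learner is told only $n$ and $k$.

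*Definition.* A *$k$-vertex cover* of a graph is a set of exactly $k$ vertices that meets every edge. Two graphs on $V$ are *equivalent* if they have the same $k$-vertex covers.

The Learner must produce a graph equivalent to $G$. A *round* consists of one *equivalence query*, in which the Learner presents a graph $H$ on $V$. If $H$ is equivalent to $G$, the Teacher answers "finished." Otherwise the Teacher returns a counterexample of its own choosing, which is of one of two kinds:

(a) *positive*, a $k$-vertex cover of $G$ that is not a cover of $H$, or

(b) *negative*, a $k$-vertex cover of $H$ that is not a cover of $G$.

## 2 Learning $k$-Vertex Covers

*Theorem 2.1* $k$-Vertex Covers can be learned with at most $k^2+k+2$ equivalence queries.

*Proof.* The Learner starts with $H=K_n$. On receiving a counterexample $Q$, it deletes from $H$ every edge with no endpoint in $Q$, and asks again. As long as $E(G)\subseteq E(H)$, every cover of $H$ is a cover of $G$, so $Q$ must be positive. The update therefore deletes at least one edge of $H$ and no edge of $G$, and the inclusion persists.

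If the first query does not succeed, let $A$ be its counterexample. From then on every edge of $H$ has an endpoint in $A$, so each later counterexample causes some $v\in A$ to lose an edge. The first time $v$ loses an edge, the counterexample $Q$ omits $v$, so $v$ keeps only its neighbors in $Q$. Hence $v$ has at most $k$ edges left, and it loses edges in at most $k+1$ rounds altogether. As $|A|=k$, at most $k(k+1)$ counterexamples follow $A$. Adding the first round and the round answered "finished" gives the bound. □

This contains Theorem 1.1, since for $k\ge1$

$$k^2+k+2\le (k+1)^2\le 2^{2k}\le 2^{k\cdot 2^k}.$$

In the degenerate case $k=0$, the only possible counterexample is $\emptyset$. It shows that $G$ has no edges, so the Learner can stop after one query.

Each update takes $O(n^2)$ steps, so the total running time is polynomial in both $n$ and $k$.

*Example. Learning a Star.*
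Let $k=2$ and $n\ge4$, and let $G$ consist of all edges at vertex $2$. Suppose the first counterexample is $A=\{1,2\}$. Both vertices of $A$ still have degree $n-1$ in $H$. If the next counterexample is $\{2,3\}$, then the degree of vertex $1$ falls to $2$ in a single round, however large $n$ may be. A third counterexample, say $\{2,4\}$, removes the edge between $1$ and $3$ and leaves $H=G$.

## 3 Counting Counterexamples Exactly

With some linear algebra, the bound for the same algorithm can be roughly halved. The next proof is the standard dimension argument for Theorem 1.2 with $b=2$, written with polynomials in the manner of Blokhuis [Blo90].

*Theorem 3.1* The Learner of Theorem 2.1 receives at most $\binom{k+2}{2}$ counterexamples.

*Proof.* Let the counterexamples be $Q_1,\ldots,Q_m$, in order, and let $u_jv_j$ be an edge deleted in response to $Q_j$. This edge misses $Q_j$. Having survived the earlier rounds, it meets $Q_i$ for every $i<j$. Recalling that the vertices are integers, define real polynomials

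$$f_i(x,y)=\prod_{q\in Q_i}(x-q)(y-q).$$

Then $f_j(u_j,v_j)\ne0$, while $f_i(u_j,v_j)=0$ for $i<j$. The matrix $\big(f_i(u_j,v_j)\big)$ is triangular with nonzero diagonal, so the $f_i$ are linearly independent. Each is symmetric and has degree $k$ in each variable. They therefore lie in the span of the $\binom{k+2}{2}$ polynomials $x^ay^b+x^by^a$ with $0\le a\le b\le k$. □

The lower bound uses the usual extremal example for Theorem 1.2, namely complementary subsets of a set of size $k+2$.

*Theorem 3.2* If $n\ge k+2$, every deterministic algorithm that learns $k$-Vertex Covers by equivalence queries can be forced to receive $\binom{k+2}{2}$ counterexamples.

*Proof.* Fix $U\subseteq V$ with $|U|=k+2$, and list its pairs as $e_1,\ldots,e_m$, where $m=\binom{k+2}{2}$. Consider only graphs whose edges all lie in $U$. In such a graph, $U-e_i$ is a $k$-vertex cover exactly when $e_i$ is not an edge.

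In round $i\le m$, the Teacher makes $e_i$ an edge of $G$ if and only if $U-e_i$ covers the current hypothesis, and returns $U-e_i$. This is a valid counterexample however the remaining pairs are decided. While any pair is undecided, two inequivalent graphs agree with all the answers given, so the Learner cannot stop. □

## 4 Summary and Open Problems

The number of rounds is independent of $n$ because one counterexample confines all remaining edges to those meeting $k$ fixed vertices, and each of these vertices can lose edges only $k+1$ times. The Learner that deletes uncovered edges is also best possible: for $n\ge k+2$, the optimal worst-case number of counterexamples is exactly $\binom{k+2}{2}$.

Two questions are left unsettled here.

(1) Can the degree argument of Section 2 be refined to give $\binom{k+2}{2}$ without linear algebra?

(2) How many rounds are needed, for large $n$, if the Learner may also ask whether a given set of $k$ vertices is a cover?
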